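# On the number of genes that can be mapped between markers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a backcross, regression on the markers can locate a Quantitative Trait Locus (QTL) only if it is alone in its marker interval and the adjacent intervals are empty. We determine how much more the full mixture model allows. When the effects are fixed, one marker at the end of the chromosome identifies any number of QTLs. Suppose next that the effects have small order $\eta$ and that each interval holds at most $r$ QTLs, on a map with at least $r+2$ markers. The number, locations and effects of the QTLs can then be recovered from $n$ individuals, for almost every configuration, if and only if $n\eta^{4r}\to\infty$. For each distribution of the QTLs among the intervals, the local minimax rate is $n^{-1/2}\eta^{-k}$, where $k$ is given by a counting rule. These results hold under selective genotyping. We also compute the efficiency of every symmetric genotyping design. Genotyping the two extremes has the best possible order only when $k\le2$.

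**AMS 2000 subject classifications:** Primary 62F12, 62C20; secondary 62K05, 92D10.

**Keywords and phrases:** Mixture model, Identifiability, Minimax rate, Linked genes, Selective genotyping.

## 1. Introduction and background

### 1.1. Preliminaries

Rabier and Delmas [12] seek the number, locations and effects of $m$ QTLs lying between $K$ markers. They describe the data by a mixture with $2^m$ components, find the limit of the score process for effects of order $n^{-1/2}$, and apply the LASSO to it. They also show that genotyping extreme individuals strengthens the signal.

The mean of that process depends on the QTLs through $K$ numbers only, so it cannot identify more than $K$ parameters. We ask how many genes the mixture itself can resolve, how many individuals this takes, and which of them should be genotyped.

### 1.2. A statistical genetic context

We use the model of [12]. The genome $X(t)\in\{-1,1\}$, $t\in[0,T]$, starts from a fair sign and changes sign at the points of a standard Poisson process. The markers are at $0=t_1<\dots<t_K=T$, and interval $i$ is $(t_i,t_{i+1})$, of length $d_i$. The trait is

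$$Y=\mu+G+\sigma\varepsilon,\qquad G=\sum_{s=1}^m q_sX(t_s^\star),\tag{1.1}$$

where $0<t_1^\star<\dots<t_m^\star<T$, the $q_s$ are nonzero, and $\varepsilon$ is standard normal and independent of $X$. The unknown pair $(\mu,\sigma)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$.

Write $\vec X=(X(t_1),\dots,X(t_K))$ and fix real thresholds $S_-\le S_+$. We observe $n$ independent copies of $(Y,\overline X)$, where $\overline X=\vec X\,1_{Y\notin[S_-,S_+]}$. Complete genotyping is the case $S_-=S_+$.

### 1.3. Some background about linked genes

Interval mapping is due to Lander and Botstein [9], and its version with several QTLs to Kao, Zeng and Teasdale [7]. The closest earlier result is that of Whittaker, Thompson and Visscher [13]: regression on the markers recovers isolated QTLs, and it lacks the information to recover the others. The separation of linked QTLs has also been studied by simulation [10] and through power formulae [6].

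It is a known principle that weak signals in latent variable models require a sample size governed by the number of moments needed for identification. See Bandeira et al. [2] and Balanov, Bendory and Edidin [1]. Our task is to find that number. The theory of unstructured mixtures [5, 14] would use about $2^{m+1}$ moments here.

Three classical tools enter the proofs: decimation of an Ising chain [11], layer stripping [3], and the comparison of tangent spaces used for secant varieties [4].

### 1.4. First contribution: the cost of mapping linked genes

With at most $r$ QTLs per interval, we show that $2r$ moments of the phenotype within marker classes determine almost every configuration, whatever the total number of QTLs. In general, no smaller number does. This gives the threshold $n\eta^{4r}\to\infty$. We also find the exact local rate for each distribution of the QTLs among the intervals. The criterion of [13] is the first case of our counting rule.

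### 1.5. Second contribution: the use of the extremes

The efficiency of selective genotyping found in [12] is the first of a sequence of constants, one for each order of moments. From the third order on, genotyping only the extremes loses an unbounded factor against a design that also samples intermediate phenotypes, as the genotyped proportion tends to zero.

## 2. Roadmap

- Theorem 3.1: fixed effects and one marker.
- Theorem 4.1: the threshold for $r$ QTLs per interval.
- Theorem 4.2: the local minimax rate.
- Lemmas 4.1–4.3: the information contained in the first $k$ moments.
- Theorem 5.1: the efficiency of a genotyping design.

Section 6 defines the estimator, Section 7 gives examples, and Section 8 contains the proofs.

## 3. One genetic marker

**Theorem 3.1.** *Let $m$, the locations and the effects be fixed.*

*(i) For any unknown noise $\xi$ independent of $X$, the law of $(G+\xi,X(0))$ determines $m$, the locations and the effects. In model (1.1), the restriction of the law of $(Y,X(0))$ to $\{Y>S_+\}$ suffices.*

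*(ii) The estimator of Section 6 finds $m$ with probability tending to one, and estimates the locations and effects with error $O_P(n^{-1/2})$.*

The number of markers therefore places no bound on the number of genes that can be mapped. We next study how the cost grows when the effects are small.

## 4. Several markers

Let interval $i$ hold $m_i$ QTLs, with $m=\sum m_i\ge1$. Write $q_s=\eta a_s$ with $|a_s|<1$, where $\eta$ is a known bound on the effects. We call $\theta=(t_s^\star,a_s)_{s\le m}$ the *shape*. Shapes with the given counts form a convex open set $\Theta\subset\mathbb R^{2m}$, once we include the null set where some $a_s$ vanishes. "Almost every" refers to Lebesgue measure on $\Theta$.

**Notations 4.1.** *$k^\star$ is the smallest $k\ge1$ such that every run of $p$ consecutive intervals satisfies*

$$2(m_i+\dots+m_{i+p-1})\le pk+\lceil k/2\rceil.\tag{4.1}$$

If all $m_i\le r$, then $k^\star\le2r$. If $r+1$ consecutive intervals hold $r$ QTLs each, then $k^\star\ge2r$, because $2r(r+1)>(r+1)(2r-1)+r$.

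Our main result is the following.

**Theorem 4.1.** *Let $r\ge1$ and $\eta=\eta_n\to0$.*

*(i) Suppose that $n\eta^{4r}\to\infty$. Whenever all $m_i\le r$, the estimator of Section 6, which does not know the $m_i$, satisfies for almost every $\theta$*

$$\mathbb P(\hat m=m)\to1,\qquad|\hat\theta-\theta|=O_P(n^{-1/2}\eta^{-k^\star})=o_P(1).$$

*(ii) Suppose that $n\eta^{4r}\not\to\infty$ and that $r+1$ consecutive intervals hold $r$ QTLs each. Then every estimator is inconsistent at almost every $\theta$, even if $\mu$, $\sigma$ and the $m_i$ are known.*

**Theorem 4.2.** *Fix any counts $m_i$. For almost every $\theta_0$ and every sufficiently small ball $U$ around it,*

$$\inf_{\hat\theta}\ \sup_{\theta\in U,\,\mu,\,\sigma}\mathbb E|\hat\theta-\theta|\ \asymp\ \min\{1,\ n^{-1/2}\eta^{-k^\star}\},$$

*uniformly in $n\ge1$ and in sufficiently small $\eta$.*

Both theorems rest on a factorization of the mixture. Put

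$$\mathsf A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

with rows and columns indexed by $+1,-1$. Suppose that the QTLs of interval $i$ have scaled effects $a_1,\dots,a_p$ and cut it into gaps $w_0,\dots,w_p$. Set

$$M_i(\lambda)=e^{w_0\mathsf A}e^{\lambda a_1\mathsf Z}e^{w_1\mathsf A}\cdots e^{\lambda a_p\mathsf Z}e^{w_p\mathsf A}.$$

**Lemma 4.1.** *For real $\lambda$ there is a unique factorization $M_i=e^{L_i\mathsf Z}e^{J_i\mathsf A}e^{R_i\mathsf Z}$ with real $L_i,R_i$ and $J_i>0$. These functions are analytic in $(\lambda,\theta)$. In $\lambda$, the functions $L_i,R_i$ are odd, $J_i$ is even, and $J_i(0)=d_i$. With $h_i=R_{i-1}+L_i$ and $R_0=L_K=0$,*

$$\mathbb E\big[e^{\lambda G/\eta}\mid\vec X=x\big]=\exp\Big(\sum_{i=1}^Kh_i(\lambda)x_i\Big)\prod_{i=1}^{K-1}\frac{\phi_i(J_i(\lambda))}{\phi_i(d_i)},\tag{4.2}$$

*where $\phi_i=\cosh$ if $x_i=x_{i+1}$ and $\phi_i=\sinh$ otherwise.*

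Let $\Gamma^{[j]}(\theta)$ be the vector of coefficients of $\lambda^j$ in the $h_i$ when $j$ is odd, and in the $J_i$ when $j$ is even. Put $\Gamma_k=(\Gamma^{[1]},\dots,\Gamma^{[k]})$, and write $\partial\Gamma_k$ for its Jacobian. By (4.2), $\Gamma_k$ determines the first $k$ conditional moments of $G$.

We call the coordinates of $\Gamma_k$ *slots*. The slots of interval $i$ are those of $h_i$, $J_i$ and $h_{i+1}$. For a set $I$ of intervals, $\mathcal S_k(I)$ is the set of their slots. The right side of (4.1) counts the slots of a run.

**Lemma 4.2.** *For every $k\ge0$ and almost every $\theta$,*

$$\operatorname{rank}\partial\Gamma_k(\theta)=\min_I\Big\{|\mathcal S_k(I)|+2\sum_{i\notin I}m_i\Big\},\tag{4.3}$$

*and the rank is nowhere larger. This minimum equals $2m$ if and only if $k\ge k^\star$.*

A QTL placed on marker $i$ adds $\lambda a_s$ to $h_i$. With this convention $\Gamma_k$ is continuous in all locations in $[0,T]$.

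**Lemma 4.3.** *Suppose that all $m_i\le r$. For almost every $\theta$, no other configuration of at most $m$ QTLs in $[0,T]$, with arbitrary real effects, has the same value of $\Gamma_{2r}$.*

When $k^\star<2\max m_i$, the order needed for global recovery with those particular counts lies between these two numbers. We do not determine it. We also make no claim on the exceptional null sets, and our constants depend on the shape.

## 5. Selective genotyping

In this section $\mu=0$ and $\sigma=1$ are known. A *design* is an even measurable function $\chi:\mathbb R\to[0,1]$ with $\gamma=\mathbb E\chi(\varepsilon)>0$. An individual is genotyped with probability $\chi(Y)$.

The Fisher information is the sum of a part due to $Y$ alone, on which the design has no influence, and the part due to the genotypes,

$$I_\chi=\mathbb E\big[\chi(Y)\,ss^{\top}\big],\qquad s=\nabla_\theta\log\mathbb P(\vec X\mid Y).$$

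**Notations 5.1.** *$\mathcal A_k(\chi)$ is the minimum of $\mathbb E[\chi(\varepsilon)\pi(\varepsilon)^2]$ over monic polynomials $\pi$ of degree $k$ with $\mathbb E\pi(\varepsilon)=0$.*

**Theorem 5.1.** *Let $k=k^\star$.*

*(i) For almost every $\theta$ there is a matrix $\Sigma(\theta)\neq0$ such that, for every design,*

$$\lim_{\eta\to0}\eta^{2k}I_\chi^{-1}=\Sigma(\theta)/\mathcal A_k(\chi).$$

*The efficiency relative to complete genotyping is therefore $\mathcal A_k(\chi)/k!$.*

*(ii) Let $\gamma\to0$ and $\tau=\log(1/\gamma)$. The supremum of $\mathcal A_k(\chi)$ over designs with proportion $\gamma$ has order $\gamma\tau^k$. The design that genotypes the two tails gives order $\gamma\tau$ for odd $k$, and $\gamma\tau^2$ for even $k$.*

For $k=1$ and two tails, we recover the efficiency in Lemma 7.1 of [12]. The order $\gamma\tau^k$ is reached by sampling several well separated bands of phenotypes. This parallels the designs of Kiefer and Wolfowitz [8] for the leading coefficient of a polynomial regression.

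## 6. A method for gene mapping

For two laws of $(Y,\overline X)$, let $\operatorname{dist}$ be the largest difference of probability over the events $\{Y\in B,\overline X=x\}$, where $B$ is an interval. The Dvoretzky–Kiefer–Wolfowitz inequality gives, for the empirical law $\mathbb P_n$,

$$\mathbb E\operatorname{dist}(\mathbb P_n,\mathbb P)\le Cn^{-1/2}.\tag{6.1}$$

Let $\mathcal P_j$ be the set of laws with $j$ locations in $[0,T]$, effects in $[-\eta,\eta]$, and any admissible $(\mu,\sigma)$. Equal locations and zero effects are allowed, so $\mathcal P_j$ is compact. Define

$$\hat m=\min\{j:\operatorname{dist}(\mathbb P_n,\mathcal P_j)\le\zeta_n\},\qquad\zeta_n=n^{-1/4}\eta^r.$$

The estimator is a closest element of $\mathcal P_{\hat m}$, with its locations in increasing order. Its value is arbitrary if no $j$ qualifies. In Theorem 3.1, $\eta$ is a fixed bound on the effects and any $r$ may be used. We make no claim about computing time.

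## 7. Illustrations

### 7.1. The counting rule

| QTLs in consecutive intervals | $k^\star$ | Critical sample size in Theorem 4.2 |
|---|---|---|
| $(1)$ or $(1,0,1)$ | 1 | $\eta^{-2}$ |
| $(1,1)$ or a longer run of ones | 2 | $\eta^{-4}$ |
| $(2)$ or $(2,2)$ | 3 | $\eta^{-6}$ |
| $(3)$ or $(2,2,2)$ | 4 | $\eta^{-8}$ |
| $(4)$ | 5 | $\eta^{-10}$ |
| $(5)$ | 7 | $\eta^{-14}$ |

The first row is the isolated case of [13].

### 7.2. Normality is not needed under complete genotyping

Replace $\mu+\sigma\varepsilon$ by any fixed independent noise with $4r$ finite moments. By (4.2), the cumulants of $Y$ given $\vec X=x$, up to order $2r$, are generated by

$$c(\lambda)+\sum_ih_i(\eta\lambda)x_i+\frac12\sum_ix_ix_{i+1}\log\frac{\tanh d_i}{\tanh J_i(\eta\lambda)},$$

where $c$ does not depend on $x$. Contrasts between marker classes remove $c$. Sample cumulants thus estimate $\Gamma_{2r}$ with error $O_P(n^{-1/2}\eta^{-2r})$.

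Fit this estimate within $n^{-1/4}\eta^{-r}$, using as few QTLs as possible with $|a_s|\le1$. By Lemma 4.3 and compactness, the fit is consistent at almost every shape when $n\eta^{4r}\to\infty$.

## 8. Proofs

We use repeatedly the identities

$$e^{-y\mathsf Z}\mathsf Ae^{y\mathsf Z}=e^{-2y\mathsf Z}\mathsf A,\qquad e^{u\mathsf A}\mathsf Ze^{-u\mathsf A}=\mathsf Z\cosh2u-\mathsf Z\mathsf A\sinh2u.\tag{8.1}$$

In Sections 8.3 and 8.4 the $a_s$ range over all of $\mathbb R$. The set of shapes remains connected, so an analytic function that is nonzero at one shape is nonzero almost everywhere.

### 8.1. Proof of Theorem 3.1

**Identifiability.** Let $z_\pm(\lambda)=\mathbb E[e^{\lambda G}\mid X(0)=\pm1]$. Near $\omega=0$, the ratio of the two conditional characteristic functions of $G+\xi$ is $z_+(i\omega)/z_-(i\omega)$. By analyticity it determines $H_0=\frac12\log(z_+/z_-)$ on $\mathbb R$.

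Define $H_s$ in the same way, conditioning on $X(t_s^\star)$ and keeping only the QTLs to the right of $t_s^\star$. Put $t_0^\star=0$ and $\rho_s=e^{-2(t_s^\star-t_{s-1}^\star)}\in(0,1)$. The Markov property gives

$$H_m=0,\qquad\tanh H_{s-1}=\rho_s\tanh(\lambda q_s+H_s).\tag{8.2}$$

Each $H_s$ is therefore bounded. If $m\ge1$, then $|\tanh H_0|\to\rho_1$ as $\lambda\to\infty$. This determines $t_1^\star$, and then the function $\lambda q_1+H_1$. Since $H_1$ is bounded, we obtain $q_1$ and $H_1$. We repeat until we reach the zero function.

The argument covers a QTL at $T$. It also covers a QTL at $0$, which adds a linear term to $H_0$ and can be removed first. In model (1.1) the conditional densities of $Y$ are analytic, so their restrictions to $(S_+,\infty)$ determine them. Once the QTLs are known, so are $\mu$ and $\sigma$.

**Estimation.** By (6.1), with probability tending to one, $\hat m\le m$ and the fitted law is within $2\zeta_n$ of the truth. Compactness and (i) give $\hat m=m$ and consistency. The fitted law is then within $2\operatorname{dist}(\mathbb P_n,\mathbb P)$ of the truth.

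It remains to bound $\operatorname{dist}$ below, near the truth, by a multiple of the distance between parameters. If this were impossible, the densities of $(Y,X(0))$ would have zero derivative on $(S_+,\infty)$ in some nonzero parameter direction. By analyticity the derivative would vanish everywhere. Denoting it by a dot, we would have $\dot H_0=0$. Now

$$\dot H_{s-1}\operatorname{sech}^2H_{s-1}=\dot\rho_s\tanh(\lambda q_s+H_s)+\rho_s(\lambda\dot q_s+\dot H_s)\operatorname{sech}^2(\lambda q_s+H_s).$$

By downward induction all $\dot H_s$ are bounded. If $\dot H_{s-1}=0$, letting $\lambda\to\infty$ gives $\dot\rho_s=0$. Then $\lambda\dot q_s+\dot H_s=0$, so $\dot q_s=0$ and $\dot H_s=0$. Thus no location or effect moves. It follows that $\dot\mu=\dot\sigma=0$, a contradiction. ∎

### 8.2. Proof of Lemma 4.1

The matrix $M_i$ has positive entries and determinant one. The proposed factorization has entries

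$$M_{++}=e^{L+R}\cosh J,\quad M_{--}=e^{-L-R}\cosh J,\quad M_{+-}=e^{L-R}\sinh J,\quad M_{-+}=e^{R-L}\sinh J.$$

These equations have a unique solution with $J>0$, and it is analytic. The parities follow from $\mathsf AM_i(\lambda)\mathsf A=M_i(-\lambda)$ and uniqueness.

The transition matrix of $X$ over a distance $w$ is $e^{-w}e^{w\mathsf A}$. Hence

$$\mathbb E[e^{\lambda G/\eta}1_{\vec X=x}]=\tfrac12e^{-T}\prod_i(M_i)_{x_ix_{i+1}}.$$

Dividing by the value at $\lambda=0$ gives (4.2). ∎

By (8.1), a QTL with scaled effect $a$, at distance $u$ from the left end of an interval of length $d$, contributes

$$\frac{a}{\sinh2d}\big(\sinh2(d-u),\ \sinh2u\big)\tag{8.3}$$

to the coefficients of $\lambda$ in $(L,R)$. For $a\ne0$, this map of $(u,a)$ is injective and has an invertible Jacobian.

### 8.3. Proof of Lemma 4.2

We begin with a classical fact about curves.

**Lemma 8.1.** *Let $V$ be a polynomial curve whose coefficients span a space of dimension $\nu$. That space has a basis made of $\lfloor\nu/2\rfloor$ pairs $V(y),V'(y)$ and, if $\nu$ is odd, one further value of $V$.*

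*Proof.* The cases $\nu\le1$ are clear. If $V$ and $V'$ were always dependent, the direction of $V$ would be constant and $\nu\le1$. So for $\nu\ge2$ some pair is independent. Take the quotient by that pair and use induction. ∎

An *allocation* gives each interval $i$ at most $2m_i$ of its slots, with no slot given twice. It is *admissible* if every interval that receives a slot receives one of even order.

**Lemma 8.2.** *The slots of an admissible allocation have linearly independent gradients at almost every $\theta$.*

*Proof.* It suffices to find one such shape. We look for it among shapes whose QTLs are very close to the markers.

*Step 1: groups.* Split the slots allocated to interval $i$ into two groups. The left group takes those of $h_i$, together with one even slot if this is needed to make its size even. The right group takes the rest. Give the left group half as many QTLs as it has slots, and give the remaining QTLs to the right group. A group $c$ with $n_c$ QTLs then holds at most $2n_c$ slots. We discard groups without QTLs.

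Each group has a *near* marker, on its own side, and a *far* marker. Number its QTLs starting from the near marker. Let $w_{c,s}$ be the distance from QTL $s$ to the preceding QTL, or to the marker if $s=1$. Let $y_{c,s}$ be the sum of the scaled effects of QTLs $s,\dots,n_c$. Then $(w,y)$ is a system of affine coordinates for the shape.

*Step 2: expansion in $w$.* By (8.1), a left group contributes to $M_i$ the factor

$$e^{\lambda y_{c,1}\mathsf Z}\prod_s\exp\big(w_{c,s}e^{-2\lambda y_{c,s}\mathsf Z}\mathsf A\big),$$

and it shortens the central gap by $\sum_sw_{c,s}$. The first factor adds $\lambda y_{c,1}$ to $L_i$. To first order in $w$, the rest multiplies $e^{d_i\mathsf A}$ on the left by

$$1+\sum_sw_{c,s}\big(e^{-2\lambda y_{c,s}\mathsf Z}-1\big)\mathsf A.$$

On the other hand, a variation $(\dot L,\dot J,\dot R)$ at $(0,d_i,0)$ multiplies $e^{d_i\mathsf A}$ on the left, to first order, by

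$$1+\dot L\mathsf Z+\dot J\mathsf A+\dot R(\mathsf Z\cosh2d_i-\mathsf Z\mathsf A\sinh2d_i).$$

So the term $(-\lambda\mathsf Z)^j\mathsf A$ moves the slots by a vector $v_{c,j}$ supported in order $j$:

- for even $j$, $v_{c,j}$ is the unit vector of the slot of $J_i$;
- for odd $j$, it has entry $-\coth2d_i$ at the near marker and $1/\sinh2d_i$ at the far marker.

Transposing $M_i$ gives the same description for right groups. Let $e_c$ be the unit vector of the first-order slot at the near marker. We have shown that

$$\Gamma_k=\sum_cy_{c,1}e_c+\sum_{c,s}w_{c,s}\{2y_{c,s}v_{c,1}+V_c(y_{c,s})\}+O(|w|^2),\tag{8.4}$$

where

$$V_c(y)=\sum_{j=2}^k\frac{(2y)^j}{j!}v_{c,j}.$$

The remainder is analytic near $w=0$, so (8.4) may be differentiated.

*Step 3: a limiting map.* Erase the unallocated coordinates from all vectors. Replace $w$ by $\kappa w$, divide the coordinates of order at least two by $\kappa$, and let $\kappa\to0$. The map converges, with its derivatives, to

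$$\Gamma^0(w,y)=\sum_cy_{c,1}e_c+\sum_{c,s}w_{c,s}V_c(y_{c,s}).$$

It suffices to show that $\partial\Gamma^0$ is onto at a point with $w\ge0$. Surjectivity then persists at a nearby point with $w>0$, and for small $\kappa$.

Take $w_{c,1}=0$ when $c$ holds the slot $e_c$, and take every other $w_{c,s}$ equal to one. The image of $\partial\Gamma^0$ contains all allocated first-order unit vectors. It also contains every $V_c(y_{c,s})$, and hence every $V_c'(y_{c,s})$ with $w_{c,s}=1$.

Let $\nu_c$ be the number of slots of order at least two held by $c$. Then $\nu_c\le2n_c$, and $\nu_c\le2n_c-1$ if $c$ holds $e_c$. In both cases the group supplies $\lfloor\nu_c/2\rfloor$ pairs $V_c,V_c'$ at freely chosen points, and one further value if $\nu_c$ is odd.

*Step 4: exchange of bases.* To each allocated slot of order $j\ge2$, attach the vector $v_{c,j}$ of the group that holds it. Since $\cosh2d_i>1$, these vectors form a strictly diagonally dominant matrix. They are thus a basis for the allocated coordinates of order at least two.

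Treat the groups one at a time. Modulo the current basis vectors of the other groups, the space has dimension $\nu_c$ and is spanned by the coefficients of $V_c$. By Lemma 8.1, we can replace the basis vectors of $c$ by the values and derivatives supplied in Step 3. At the end, the whole basis lies in the image of $\partial\Gamma^0$. ∎

We can now prove Lemma 4.2. The parameters of the intervals in $I$ move only the slots in $\mathcal S_k(I)$. This gives the upper bound in (4.3).

By König's theorem on bipartite matchings, the right side of (4.3) is the size of a largest allocation. For $k\ge2$ we can make that allocation admissible: an interval that received only odd slots exchanges one for an even slot, which no other interval can use. Lemma 8.2 then gives equality. For $k=1$, formula (8.3) shows that the rank is $|\mathcal S_1(I)|$, where $I$ is the set of occupied intervals. The case $k=0$ is trivial.

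Finally, distinct maximal runs of a set $I$ have disjoint slots. So the minimum equals $2m$ exactly when (4.1) holds for all runs. ∎

### 8.4. Proof of Lemma 4.3

#### 8.4.1. Equal moments force equal tangent spaces

Write $\mathcal T_\theta$ for the image of $\partial\Gamma_k(\theta)$, and suppose that $k\ge k^\star$. For almost every $\theta$, the following holds.

> **(T)** Every configuration $\tilde\theta$ of at most $m$ QTLs with $\Gamma_k(\tilde\theta)=\Gamma_k(\theta)$ has exactly $m$ QTLs, none on a marker, and $\mathcal T_{\tilde\theta}=\mathcal T_\theta$.

Indeed, the competitors form finitely many smooth families, according to their counts in the intervals and on the markers. Each family has dimension at most $2m$. By the area formula, the points of rank less than $2m$ have an image of zero $2m$-dimensional Hausdorff measure. The other points map into countably many submanifolds of dimension $2m$. Two such submanifolds have the same tangent space at almost every common point. Since $\Gamma_k$ is an immersion almost everywhere on $\Theta$, the exceptional values have a null preimage.

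#### 8.4.2. One interval

**Lemma 8.3.** *Consider one interval, of length $d$, with $m\ge1$ QTLs. For almost every shape, no other configuration of at most $m$ QTLs inside the interval has the same matrix $M$ modulo $\lambda^{2m}$.*

*Proof.* The case $m=1$ follows from (8.3). Let $m\ge2$ and $k=2m-1$, and work modulo $\lambda^{k+1}$. We identify variations of $M$ with the variations of the slots that they induce. The interval has $3m-1$ slots, so (T) applies. Let $\tilde\theta$ be a competitor. We show that its first QTL is that of $\theta$.

*Step 1: the first location.* Let $e_L,e_R$ be the first-order unit vectors at the two markers. Since $3m-2\ge2m$, some admissible allocation of $2m$ slots avoids $e_L$. By Lemma 8.2, $e_L\notin\mathcal T_\theta$ for almost every $\theta$.

Let the first QTLs lie at distances $u$ and $\tilde u$ from the left marker. Varying their effects shows that $\mathcal T_\theta$ contains

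$$\lambda(\mathsf Z\cosh2u-\mathsf Z\mathsf A\sinh2u)M$$

and the same vector with $\tilde u$ in place of $u$. If $u\ne\tilde u$, it contains $\lambda\mathsf ZM$, which is $e_L$. Hence $u=\tilde u$.

*Step 2: a consequence of unequal first effects.* Put $g=\tilde a_1-a_1$. Write $M=FN$ with $F=e^{u\mathsf A}e^{\lambda a_1\mathsf Z}$. The corresponding factors for $\tilde\theta$ are $Fe^{\lambda g\mathsf Z}$ and $e^{-\lambda g\mathsf Z}N$. For a power series $f$ with $f(0)=0$, let $[f]$ denote the variation

$$\dot M=F\,f(\lambda\mathsf Z)\mathsf A\,N.$$

By (8.1), varying the first two effects of $\theta$ produces $[\lambda]$, and doing so for $\tilde\theta$ produces $[\lambda e^{2g\lambda}]$. Moving the first QTL produces $[e^{-2a_1\lambda}-1]$ for $\theta$, and $[e^{-2a_1\lambda}-e^{2g\lambda}]$ for $\tilde\theta$. All four vectors lie in $\mathcal T_\theta$. If $g\neq0$, so does $[f_g]$, where

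$$f_g(\lambda)=\frac{g\lambda(e^{2g\lambda}+1)-(e^{2g\lambda}-1)}{g^3}=\sum_{j=3}^k\frac{(j-2)2^{j-1}}{j!}\,g^{j-3}\lambda^j.\tag{8.5}$$

*Step 3: this almost never happens.* Use the sum in (8.5) to define $f_g$ for all complex $g$, and put $f_\infty=\lambda^k$. Call $\theta$ *bad* if, for some $g\in\mathbb C\cup\{\infty\}$, the vector $[f_g]$ and the $2m$ columns of $\partial\Gamma_k(\theta)$ are dependent.

The maximal minors of this system are binary forms in the homogeneous coordinates of $g$, with coefficients analytic in $\theta$. By elimination theory, the existence of a common projective zero is expressed by polynomial equations in these coefficients. Thus either the bad shapes form a null set, or every shape is bad.

To exclude the second case, put one QTL in a left group $L$ and $m-1$ QTLs in a right group $R$. Set all $w_{c,s}=\kappa$ in (8.4), and let $\kappa\to0$. The columns for $y_{L,1}$ and $y_{R,1}$ tend to $e_L$ and $e_R$. Divide the columns for $y_{R,s}$, $s\ge2$, by $\kappa$. Modulo $e_L,e_R$, the remaining columns then tend to

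$$V_L(y_{L,1}),\qquad V_R(y_{R,1}),\qquad V_R(y_{R,s}),\ V_R'(y_{R,s})\quad(2\le s\le m-1).$$

By Lemma 8.1, we can choose the $y_{R,s}$ so that the last $2m-3=k-2$ vectors form a basis of $\operatorname{span}(v_{R,2},\dots,v_{R,k})$ modulo $v_{R,2}$. Next let $y_{L,1}\to0$, noting that $V_L(y)/(2y^2)\to v_{L,2}=v_{R,2}$. We obtain a sequence of shapes of full rank along which

$$\mathcal T_\theta\to\mathcal T^0=\operatorname{span}(e_L,e_R,v_{R,2},\dots,v_{R,k}),\qquad[\lambda^j]\to(-1)^jv_{L,j}.$$

Suppose that all these shapes are bad. Along a subsequence their values of $g$ converge on the Riemann sphere, and the limit of $[f_g]$, suitably normalized, lies in the complex span of $\mathcal T^0$.

If the limiting $g$ is finite, this vector has a nonzero multiple of $v_{L,3}$ as its component of order three. If $g$ is infinite, it is a nonzero multiple of $v_{L,k}$. Both orders are odd and at least three. In such an order $j$, the components of $\mathcal T^0$ are multiples of $v_{R,j}$. But $v_{L,j}$ and $v_{R,j}$ are proportional to $(-\cosh2d,1)$ and $(1,-\cosh2d)$, which are independent. This contradiction shows that almost no shape is bad. Hence $\tilde a_1=a_1$.

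*Step 4: induction.* Multiplying $M$ on the left by $e^{u\mathsf A}e^{-\lambda a_1\mathsf Z}e^{-u\mathsf A}$ deletes the common first QTL. The induction hypothesis and Fubini's theorem complete the proof. ∎

#### 8.4.3. Separating the intervals

Now let $k=2r$, and let $\tilde\theta$ be a competitor as in (T). The data give only the sums $h_i=R_{i-1}+L_i$, and we must recover the two terms.

Fix an interior marker $i$. Each interval to its left has $2r$ slots belonging to its own $J$ and its left marker. Each interval to its right has $2r$ slots belonging to its own $J$ and its right marker. These sets are disjoint, so some admissible allocation of $2m$ slots avoids $h_i$ entirely. By Lemma 8.2, for almost every $\theta$, the space $\mathcal T_\theta$ contains no nonzero vector supported on the slots of $h_i$.

Multiply all effects to the left of $t_i$ by a common factor, and differentiate at the factor one. The resulting tangent vector is obtained by applying $\lambda\partial_\lambda$ to

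$$(h_1,J_1,\dots,h_{i-1},J_{i-1},R_{i-1},0,\dots,0).$$

Do the same for $\tilde\theta$. Both vectors lie in $\mathcal T_\theta$, and their difference is $\lambda\partial_\lambda(R_{i-1}-\tilde R_{i-1})$, supported on the slots of $h_i$. It must vanish.

It follows that $M_i=\tilde M_i$ modulo $\lambda^{2r+1}$ in every interval. Lemma 8.3 excludes $\tilde m_i<m_i$. As the totals agree, $\tilde m_i=m_i$ for all $i$, and Lemma 8.3 gives $\tilde\theta=\theta$. ∎

### 8.5. Proof of Theorems 4.1 and 4.2

#### 8.5.1. From laws to slots

Fix $k$. Consider two parameter values with at most $m$ QTLs and scaled effects in $[-1,1]$, and write $\Delta$ for differences between them. Put

$$\delta=|\Delta\mu|+|\Delta\sigma^2|+\sum_{j\le k}\eta^j|\Delta\Gamma^{[j]}|.$$

Let $b=1$ in general. When both shapes are in $\Theta$, we may instead take $b=|\Delta\theta|$. The mixture weights are Lipschitz on $\Theta$, so in both cases

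$$|\Delta\mathbb E[G^j\mid\vec X=x]|\le b\,(C\eta)^j\qquad(j\ge1).\tag{8.6}$$

By (4.2), the moments of order at most $k$ are polynomials in the quantities $\eta^j\Gamma^{[j]}$, which are $O(\eta)$. Linearizing gives

$$\frac1{j!}\Delta\mathbb E[G^j\mid\vec X=x]=\eta^ju_j(x)+O(\eta\delta)\qquad(1\le j\le k),\tag{8.7}$$

where

$$u_j(x)=\begin{cases}\sum_i\Delta\Gamma_i^{[j]}\,x_i&j\text{ odd},\\[2pt]\sum_i\Delta\Gamma_i^{[j]}\,(\tanh d_i)^{x_ix_{i+1}}&j\text{ even}.\end{cases}$$

The functions $1$, $x_i$ and $x_ix_{i+1}$ are linearly independent, and $\tanh d_i\neq1$. So $u_j$ is constant only if $\Delta\Gamma^{[j]}=0$.

We claim that, for small $\eta$,

$$\delta\le C\{\operatorname{dist}(\mathbb P,\tilde{\mathbb P})+b\,\eta^{k+1}\}.\tag{8.8}$$

Otherwise there is a sequence with $\eta\to0$ along which the expression in braces is $o(\delta)$. Since $\delta$ is bounded, the distance tends to zero. Along a subsequence, the two values of $(\mu,\sigma)$ therefore have a common limit. We may also assume that $(\Delta\mu,\Delta\sigma^2,(\eta^j\Delta\Gamma^{[j]})_j)/\delta$ has a nonzero limit. Mark the corresponding limits by dots.

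By (8.6) and (8.7), the difference of the conditional characteristic functions of $Y$, divided by $\delta$, converges to

$$e^{i\mu\omega-\sigma^2\omega^2/2}Q_x(i\omega),\qquad Q_x(\lambda)=\dot\mu\lambda+\tfrac12\dot{(\sigma^2)}\lambda^2+\sum_{j\le k}\dot u_j(x)\lambda^j.$$

The convergence is dominated by $Ce^{C|\omega|-c\omega^2}$. By Fourier inversion, the difference of the conditional densities, divided by $\delta$, converges uniformly to a Gaussian density times a polynomial. This limit vanishes on $(S_+,\infty)$, because the distance is $o(\delta)$.

Hence $Q_x=0$ for every $x$. Each $\dot u_j$ is then constant, so the limiting slots vanish, and so do $\dot\mu$ and $\dot{(\sigma^2)}$. This contradiction proves (8.8).

#### 8.5.2. Upper bounds

Let $\partial\Gamma_{k^\star}$ be injective at $\theta_0$. On a small closed ball $U$ around $\theta_0$ we have $|\Delta\Gamma_{k^\star}|\ge c|\Delta\theta|$. Apply (8.8) with $k=k^\star$ and $b=|\Delta\theta|$. For small $\eta$ the last term is absorbed, and

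$$\eta^{k^\star}|\Delta\theta|\le C\operatorname{dist}(\mathbb P,\tilde{\mathbb P})\quad\text{on }U.\tag{8.9}$$

By (6.1), the minimum distance estimator over $U$ attains the upper bound of Theorem 4.2.

For Theorem 4.1(i), the hypothesis gives $n^{-1/2}=o(\zeta_n)$ and $\zeta_n=o(\eta^{2r})$. With probability tending to one, $\hat m\le m$ and the fitted law is within $2\zeta_n$ of the truth. Inequality (8.8), with $k=2r$ and $b=1$, yields

$$|\Gamma_{2r}(\hat\theta)-\Gamma_{2r}(\theta)|\le C(\zeta_n\eta^{-2r}+\eta)\to0.$$

By compactness and Lemma 4.3, $\mathbb P(\hat m=m)\to1$ and $\hat\theta\to\theta$ in probability. On $\{\hat m=m\}$ the fitted law is within $2\operatorname{dist}(\mathbb P_n,\mathbb P)$ of the truth. The rate follows from (8.9).

#### 8.5.3. Lower bounds

We may assume complete genotyping, fix $(\mu,\sigma)$, and rescale to $\mu=0$, $\sigma=1$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. The density of $Y$ given $\vec X=x$ is

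$$p_x(y)=\varphi(y)\sum_{j\ge0}\mathbb E[G^j\mid\vec X=x]\frac{\mathrm{He}_j(y)}{j!},\qquad\text{with }\sum_{j\ge0}\frac{s^j|\mathrm{He}_j(y)|}{j!}\le e^{s|y|+s^2/2}\quad(s\ge0).\tag{8.10}$$

Suppose that two shapes have the same $\Gamma_{k^\star-1}$. Their conditional moments agree below order $k^\star$. By (8.6),

$$|\Delta p_x|\le C|\Delta\theta|\eta^{k^\star}\varphi\,e^{C|y|}.$$

Since also $p_x\ge c\varphi e^{-C|y|}$, the chi-square divergence between the two samples of size $n$ is at most

$$\exp\{Cn\eta^{2k^\star}|\Delta\theta|^2\}-1.\tag{8.11}$$

By Lemma 4.2, $\partial\Gamma_{k^\star-1}$ has constant rank less than $2m$ on an open set of full measure. Near each point of that set, there are coordinates in which $\Gamma_{k^\star-1}$ does not depend on the last coordinate.

We can therefore find two shapes in $U$, with the same $\Gamma_{k^\star-1}$, at distance $c\min\{1,n^{-1/2}\eta^{-k^\star}\}$. For small $c$, (8.11) is at most one, so the two samples are within $1/2$ in total variation. Le Cam's two-point bound completes the proof of Theorem 4.2.

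In Theorem 4.1(ii) we have $k^\star\ge2r$, so $n\eta^{2k^\star}$ is bounded along a subsequence. By Fubini's theorem in the coordinates above, every set of positive measure contains two distinct shapes with the same $\Gamma_{k^\star-1}$. By (8.11), their samples are mutually contiguous along the subsequence. No estimator is consistent at both. ∎

### 8.6. Proof of Theorem 5.1

The polynomial that attains $\mathcal A_k(\chi)$ is unique. Since $\chi$ is even, it has the parity of $k$. Since its Gaussian mean is zero, it can be written

$$\pi=\mathrm{He}_k+\sum_{1\le j<k,\ j\equiv k\ (2)}c_j\mathrm{He}_j.$$

For $\chi=1$ it is $\mathrm{He}_k$, and $\mathcal A_k=k!$.

**Proof of (i).** Take $\theta$ satisfying (4.3) at orders $k-1$ and $k$. For a direction $v\in\mathbb R^{2m}$, define $u_j^v$ as in (8.7), with $\partial\Gamma^{[j]}v$ in place of $\Delta\Gamma^{[j]}$. Put $\bar u_j^v=u_j^v-\mathbb Eu_j^v(\vec X)$ and

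$$\delta(v)=\sum_{j\le k}\eta^j|\partial\Gamma^{[j]}v|\ge c\eta^k|v|.$$

By (8.6), (8.7) and (8.10), the conditional score in direction $v$ is

$$\sum_{j=1}^k\eta^j\bar u_j^v(x)\mathrm{He}_j(y)+O\big(\eta\,\delta(v)e^{C|y|}\big).$$

Consequently, uniformly in $v$,

$$v^\top I_\chi v=(1+O(\eta))\,\mathbb E\Big[\chi(\varepsilon)\Big(\sum_{j=1}^k\eta^j\bar u_j^v(\vec X)\mathrm{He}_j(\varepsilon)\Big)^2\Big]\asymp\delta(v)^2.\tag{8.12}$$

Let $\mathcal N=\ker\partial\Gamma_{k-1}$, which is nonzero. We claim that, for every vector $\beta$,

$$\eta^{2k}\beta^\top I_\chi^{-1}\beta=\max_v\{2\beta^\top v-\eta^{-2k}v^\top I_\chi v\}\longrightarrow\max_{v\in\mathcal N}\{2\beta^\top v-\mathcal A_k(\chi)\operatorname{Var}u_k^v(\vec X)\}.\tag{8.13}$$

The variance is positive definite on $\mathcal N$ and does not depend on $\chi$, so (8.13) proves (i).

By (8.12), the maximizers on the left are bounded and their limit points lie in $\mathcal N$. For each $x$, the polynomial in (8.12) has Gaussian mean zero, and its coefficient of degree $k$ is $\eta^k\bar u_k^v(x)$. The definition of $\mathcal A_k$ therefore gives the upper bound in (8.13).

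For the lower bound, let $I$ attain (4.3) at order $k-1$. The image of $\partial\Gamma_{k-1}$ lies in the sum of $\mathbb R^{\mathcal S_{k-1}(I)}$ and the span of the columns belonging to intervals outside $I$. Equality in (4.3) has two consequences. The image contains $\mathbb R^{\mathcal S_{k-1}(I)}$, and every $v\in\mathcal N$ moves only the QTLs of $I$.

Fix $v\in\mathcal N$. For each $1\le j<k$ with the parity of $k$, we can thus choose $v_j$ such that $\partial\Gamma_{k-1}v_j$ equals $\partial\Gamma^{[k]}v$ in order $j$ and vanishes in the other orders. In the direction $v+\sum_jc_j\eta^{k-j}v_j$, the polynomial in (8.12) is

$$\eta^k\{\bar u_k^v(x)\pi+O(\eta)\mathrm{He}_k\}.$$

This gives the lower bound.

**Proof of (ii).** Define $z$ by $\mathbb P(|\varepsilon|>z)=\gamma$, so that $z^2\sim2\tau$. Given $|\varepsilon|>z$, the variable $W=\varepsilon^2-z^2$ has density proportional to $(z^2+w)^{-1/2}e^{-w/2}$. It converges with all its moments to an exponential variable. For polynomials $P(w)=\sum b_lw^l$ of bounded degree, the conditional mean of $P(W)^2$ is therefore of order $\sum b_l^2$.

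Consider the two-tail design. If $k$ is odd, then $\pi(\varepsilon)=\varepsilon P(W)$, with $P$ monic and otherwise free. The minimum has order $\gamma z^2$.

If $k=2p$, then $\pi(\varepsilon)=P(W)$, with $P$ monic of degree $p$ and

$$\sum_lb_l\,\mathbb E(\varepsilon^2-z^2)^l=0.$$

As $\mathbb E(\varepsilon^2-z^2)^l\sim(-z^2)^l$, this forces $\max|b_l|\ge cz^2$. The constraint can be met with $b_{p-1}=O(z^2)$ and no lower terms. The minimum has order $\gamma z^4$.

For any design, $\mathcal A_k(\chi)\le C\,\mathbb E[\chi(\varepsilon)(1+\varepsilon^{2k})]$. The right side is largest for the two-tail design, where it is $O(\gamma z^{2k})$.

Conversely, take the $2k$ unit intervals centred at $\pm jz/(2k)$, $1\le j\le k$. For small $\gamma$, each has Gaussian probability at least $\gamma$. We can choose $\chi$ so that each receives mass $\gamma/(2k)$. Pick any one point from each interval. These are at least $k+1$ points, at mutual distances of order $z$. By Lagrange interpolation, every monic polynomial of degree $k$ has modulus at least $cz^k$ at one of them. Averaging over the points gives $\mathcal A_k(\chi)\ge c\gamma z^{2k}$. ∎
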